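# Certifying Anonymity from Sampled Data: Confidence Intervals for Capacity that Adapt to the Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

The leakage of an anonymity system can be measured by its capacity, and capacity can be estimated consistently from trial runs. We ask how narrow a valid confidence interval can be, when runs are independent and the analyst chooses their inputs. We construct an interval that is valid for every system with $K$ inputs and $d$ outputs, at every sample size, and whose guaranteed length is smaller when the system leaks less. For every $c\le 1/300$, its worst-case length over systems of capacity at most $c$ is optimal up to logarithmic factors, within the range of lengths below $1/300$. At zero leakage the bounds match up to constants: for $\varepsilon\le 1/300$, distinguishing capacity $0$ from capacity at least $\varepsilon$ with constant confidence takes

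$$\Theta\left(\frac{K\sqrt d}{\varepsilon}+\min\left\{\frac{(Kd)^{2/3}}{\varepsilon^{4/3}},\ \frac{K^{1/2}d^{3/4}}{\varepsilon}\right\}\right)$$

runs. At fixed accuracy, anonymity can therefore be certified with polynomially fewer runs than the $Kd$ entries of the transition matrix.

## 1. Introduction

An analyst who tests an anonymity system usually hopes to show that it leaks very little. This requires an upper confidence bound on the leakage. The bound must be valid whatever the system does, and it should be small when the system is good.

Chatzikokolakis, Chothia and Guha [1] showed that capacity can be estimated from trial runs. Their main theorem says that the Blahut-Arimoto algorithm, applied to a sampled matrix, converges to the true capacity. It gives no rate. They add error bounds that depend on the relative errors of all matrix entries, and asymptotic results on mutual information at a fixed input distribution. For $K$ inputs and $d$ outputs they recommend $n\gg Kd$ runs, and they leave the statistical analysis of an upper bound on capacity as further work.

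Egger et al. [2, Proposition 1] later gave a finite-sample interval for capacity. Up to logarithmic factors its length is $\sqrt{Kd/n}+Kd/n$. It too is informative only when $n\gg Kd$, and it is equally wide for a perfect system and a broken one.

We show that the achievable length depends strongly on the leakage, and that $Kd$ runs are not needed to certify a good system. For example, when $K=d$, a perfectly anonymous system can be certified to leak less than a small $\varepsilon$ in $\Theta(d^{3/2}/\varepsilon)$ runs. The interval of [2] needs at least order $d^2/\varepsilon^2$.

Our contributions are:

- A finite-sample strengthening of the convergence theorem of [1], in the form of an interval whose length adapts to the unknown capacity (Theorem 4.1).
- A lower bound, for leakage and accuracy at most $1/300$, that matches this length up to logarithmic factors. It holds however the inputs are chosen (Theorem 6.1).
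- The number of runs needed to test for zero leakage, up to absolute constants, for all $K,d\ge2$ and $\varepsilon\le1/300$ (Corollary 6.1).

Section 2 covers background and related work, and Section 3 fixes the model. Section 4 states the main theorem. Sections 5 and 6 present the upper and lower bounds, and Section 7 concludes. The appendix contains the complete proofs.

## 2. Information-theoretic background and related work

Logarithms are natural. A channel is a matrix $W$ whose rows $W_1,\dots,W_K$ are distributions on $d$ outputs. We write $I(Q,W)$ for the mutual information under input distribution $Q$, and $D$ for Kullback-Leibler divergence. The capacity satisfies [3]

$$C(W)=\max_Q I(Q,W)=\min_r\max_x D(W_x\|r).\tag{1}$$

If $Q^*$ attains the maximum, then $r=Q^*W$ attains the minimum.

We compare rows by their *triangular discrimination*

$$\Delta(p,q)=\sum_y\frac{(p_y-q_y)^2}{p_y+q_y},$$

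omitting terms with $p_y+q_y=0$. Let $I_2(p,q)$ be the mutual information of the channel with rows $p,q$ under a uniform input. Then [4]

$$I_2(p,q)\ \ge\ \tfrac14\Delta(p,q)\ \ge\ \tfrac14\,q(\{y:p_y=0\}).\tag{2}$$

The first inequality follows by applying $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$ to $u=(p_y-q_y)/(p_y+q_y)$.

**Earlier results.** The closest work on capacity is [1] and [2]. Boreale and Paolini [5] showed that upper bounds are the hard part of black-box leakage estimation for deterministic programs. Cai and Low [6] give a general account of adaptive confidence intervals.

For $K=2$, testing for zero capacity amounts to closeness testing in Hellinger distance. That case of Corollary 6.1 is due to Diakonikolas and Kane [7] and Daskalakis, Kamath and Wright [8]. Canonne, Jain, Kamath and Li [9] determined, up to a logarithm, the cost of testing two distributions when a small difference in total variation must be tolerated.

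Tests for collections of distributions [7], [10] and for zero mutual information [11], [12] measure an average over inputs. A small average does not imply a small capacity. If one user is always exposed and the others behave identically, the mutual information under uniform usage is $O(\log K/K)$, while the capacity is $\log2$.

**Earlier techniques.** Our statistic is a weighted squared distance in the manner of [9], [11], [13]. Its weights come from a preliminary sample, which is the flattening method of [7]. Removing a union-bound logarithm by a random walk is an idea from computing with noisy information [14]. Sampling rows at several scales is Levin's work-investment strategy (see [15]). The lower bounds adapt Paninski's perturbation [16], the heavy and light symbols used for unequal sample sizes in [7], [17], and moment matching [9], [18]. The new ingredients are the comparison of capacity with ordered row distances in Lemma 5.1, and the reductions that make these tools give matching bounds for capacity.

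## 3. System model and assumptions

The system is an unknown channel $W$ with known alphabet sizes $K,d\ge2$. A run with input $x$ returns an independent draw from $W_x$. We assume nothing about the size of the entries or the uniqueness of the maximising input distribution.

A *procedure* may be randomised, and may choose each input after seeing the earlier outputs. Its budget $n$ bounds the number of runs in every execution.

A *$(c,\varepsilon)$-test* accepts with probability at least $0.9$ when $C(W)\le c$, and rejects with probability at least $0.9$ when $C(W)\ge c+\varepsilon$. A majority vote over $O(\log(1/\delta))$ repetitions reduces both errors to $\delta$.

The letters $A,A_0,A_1,\dots$ denote sufficiently large absolute constants, which may differ between statements. The notations $O$, $\Omega$ and $\Theta$ hide only absolute constants.

## 4. Estimating anonymity

The length of our interval is governed by

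$$\rho_n(c)=\frac{K\sqrt d}{n}+\min\left\{\frac{\sqrt{Kd}}{n^{3/4}},\frac{K^{1/2}d^{3/4}}{n}\right\}+\min\left\{\sqrt{\frac{cKd}{n}},\frac{Kd}{n}\right\}+\sqrt{\frac{cK}{n}}.$$

**Theorem 4.1:** Let $K,d\ge2$ and $n\ge1$.

(a) Let $0<\delta\le1/2$ and $\Lambda=\log(Kdn/\delta)$. There is a procedure with budget $n$ such that, for every $W$, with probability at least $1-\delta$ it returns an interval that contains $C(W)$ and has length at most
$$A\Lambda^2\rho_n(C(W)).$$
If $C(W)=0$, the length on this event is also at most $A\log(1/\delta)\,\rho_n(0)$.

(b) Let $0\le c\le1/300$ and $0<\varepsilon\le1/300$. Suppose a procedure with budget $n$ returns an interval containing $C(W)$ with probability at least $0.95$, for every $W$. Suppose also that its length is less than $\varepsilon$ with probability at least $0.95$ whenever $C(W)\le c$. Then
$$\varepsilon\ge\frac{\rho_n(c)}{A\log^2d}\qquad\text{and}\qquad\varepsilon\ge\frac{\rho_n(0)}{A}.$$

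*Proof Sketch:* When the capacity exceeds $Kd/n$, the capacity of the sampled matrix is accurate enough. Below that level we bound the capacity by tests that compare rows without learning them. For (b), a short interval yields a test, and we bound the cost of every test by hiding one altered row among the others. The full proof is in Appendix 5.

The procedure is not told the leakage in advance. Figure 1 shows the four regimes that it covers.

| Leakage $c$ | Order of $\rho_n(c)$ |
|---|---|
| $c\le K/n$ | $K\sqrt d/n$ |
| $K/n\le c\le Kd/n$ | $\sqrt{cKd/n}$ |
| $Kd/n\le c\le Kd^2/n$ | $Kd/n$ |
| $c\ge Kd^2/n$ | $\sqrt{cK/n}$ |

*Figure 1. The rate when $K\ge\sqrt d$.*

## 5. Upper bounds on the error

### 5.1. Capacity and distances between rows

Capacity can exceed every distance between rows by a factor of order $\log K$. The first lemma shows that this requires many distant rows, in which case one of them is easy to find.

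**Lemma 5.1:** Let $\Delta_1\ge\dots\ge\Delta_K$ be the values $\Delta(W_x,W_1)$ in decreasing order. Then
$$\tfrac14\Delta_1\le C(W)\le25\max_s\Delta_s\log(s+1).$$

### 5.2. Testing for small leakage

Define
$$Z_k(\eta)=\frac{k\sqrt d}{\eta}+\min\left\{\frac{(kd)^{2/3}}{\eta^{4/3}},\frac{k^{1/2}d^{3/4}}{\eta}\right\}.$$

We first compare a list of $k$ rows with a reference row $q$. Let $a$ be a large absolute constant, let $\eta>0$, and let $0\le\theta\le\eta/a$. Put
$$G=Z_k(\eta)+\frac{kd\theta}{\eta^2},\quad M=\min\left\{G,\frac d\eta\right\},\quad m=\frac{aG}{k},\quad h=\frac{ad\theta}{\eta^2},\quad\tau=\frac{\eta^2}{600d}.$$
Running a row $p$ a Poisson number of times, with mean $m$, gives independent output counts $\mathrm{Poi}(mp_y)$.

**A test for a distant row.**

1) Obtain counts $N_y\sim\mathrm{Poi}(Mq_y)$. This is done once, and the counts are shared by all rows.

2) A *trial* on a row $p$ uses fresh runs to obtain independent counts $N'_y\sim\mathrm{Poi}(h(p_y+q_y))$, $X_y,X'_y\sim\mathrm{Poi}(mp_y)$ and $Y_y,Y'_y\sim\mathrm{Poi}(mq_y)$. It computes
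$$T=\sum_y\frac{(X_y-Y_y)(X'_y-Y'_y)}{m^2(1+N_y+N'_y)}.$$
Its verdict is "far" if $T>\tau$ and "near" otherwise.

3) Take the listed rows in turn. Repeat trials on the current row until its "near" verdicts outnumber its "far" verdicts. The row is then *cleared*.

4) Accept if all rows are cleared within $100k$ trials and $100(1+600a)G$ runs in total. Otherwise stop and reject.

**Lemma 5.2:** This test accepts with probability at least $0.9$ if every listed row has $\Delta(p,q)\le\theta$. It rejects with probability at least $0.9$ if some listed row has $\Delta(p,q)\ge\eta$.

Applying the test to random lists of geometrically decreasing size gives a test for capacity.

**Theorem 5.1:** Let $\varepsilon>0$ and $0\le c\le\varepsilon/(A_0\log K)$. There is a procedure with budget
$$A_0\left(Z_K(\varepsilon)+\frac{Kdc}{\varepsilon^2}\right)$$
that accepts with probability at least $0.9$ if $C(W)\le c$, and rejects with probability at least $0.9$ if $C(W)\ge\varepsilon$.

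### 5.3. From tests to an interval

For larger leakage we use the estimator of [1], with equally many runs for each input.

**Lemma 5.3:** Let $n\ge3K$, and let $\delta,\Lambda$ be as in Theorem 4.1. Let $\hat W$ be the empirical matrix from $\lfloor n/(3K)\rfloor$ runs of each input. With probability at least $1-\delta/3$,
$$|C(\hat W)-C(W)|\le\alpha+\sqrt{\beta\,C(W)},\qquad\text{where }\alpha=\frac{A\Lambda^2Kd}{n},\quad\beta=\frac{A\Lambda^2K}{n}.$$

It suffices to compute $C(\hat W)$ to within $1/n$ by the Blahut-Arimoto algorithm, since this error can be absorbed in $\alpha$.

**A confidence interval for capacity.** If $n<3K$, return $[0,\log d]$. Otherwise proceed as follows.

1) Compute $C(\hat W)$ as in Lemma 5.3. Let $\mathcal J=\{z\ge0:|C(\hat W)-z|\le\alpha+\sqrt{\beta z}\}$.

2) Put $n'=n/(A_1\Lambda^2)$. For each power of two $\varepsilon\in[1/n,2\log d]$ with $Z_K(\varepsilon)\le n'$, run the test of Theorem 5.1 with
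$$c=c(\varepsilon)=\min\left\{\frac{\varepsilon}{A_0\log K},\frac{n'\varepsilon^2}{Kd}\right\}.$$
Use majority votes to make the total error of these tests at most $\delta/3$.

3) Run the same test with $c=0$ and $\varepsilon=A_1\log(1/\delta)\rho_n(0)$, with its error reduced to $\delta/3$.

4) Let $U$ be the minimum of $\log d$ and all values of $\varepsilon$ whose tests accepted. Return the smallest interval containing $\mathcal J\cap[0,U]$.

## 6. Lower bounds on the error

An adaptive procedure might try to concentrate its runs on the row that matters. The next lemma limits what this can achieve.

**Lemma 6.1:** Let $x^*$ be uniform on $\{2,\dots,K\}$. Consider two hypotheses $H_0,H_1$ on the law of a random channel $W$, where $W$ is independent of $x^*$ under $H_0$. Put $m=20n/(K-1)$, and let $\mathcal O$ be the first $\lfloor m\rfloor$ outputs of row $x^*$. Let $\mathcal B$ be data, independent of $\mathcal O$ given $W$ and $x^*$, from which one fixed randomised rule simulates any $n$ runs on the other rows under either hypothesis.

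If the two laws of $(\mathcal B,\mathcal O)$ given $x^*$ are within total variation distance $1/2$, then every procedure with budget $n$ satisfies
$$P_{H_1}(\text{accept})\ge P_{H_0}(\text{accept})-0.55.$$

We apply this lemma once for each term of $\rho_n(c)$.

**Theorem 6.1:** Let $0\le c\le1/300$ and $0<\varepsilon\le1/300$. Every $(c,\varepsilon)$-test has budget at least
$$\frac1A\left(Z_K(\varepsilon)+\frac{Kd\min\{c,\varepsilon\}}{\varepsilon^2\log^2d}+\frac{Kc}{\varepsilon^2}\right).$$

Taking $c=0$ here and in Theorem 5.1 gives the following.

**Corollary 6.1:** For all $K,d\ge2$ and $0<\varepsilon\le1/300$, the least budget of a $(0,\varepsilon)$-test is $\Theta(Z_K(\varepsilon))$.

## 7. Conclusion

The number of runs needed to bound the capacity of a system depends on how much it leaks. We have given one interval that adapts to the leakage. For leakage and accuracy at most $1/300$ it is optimal up to logarithmic factors, and at zero leakage and fixed confidence it is optimal up to constants.

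The exact logarithmic factors at positive leakage remain open. Our constants are large, and a practical tool would need better-calibrated thresholds.

## References

[1] K. Chatzikokolakis, T. Chothia and A. Guha. Calculating probabilistic anonymity from sampled data. Manuscript.

[2] M. Egger, R. Bitar, A. Wachter-Zeh, D. Gündüz and N. Weinberger. Maximal-capacity discrete memoryless channel identification. arXiv:2401.10204, 2024.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[4] F. Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Trans. Inform. Theory*, 46, 2000.

[5] M. Boreale and M. Paolini. On formally bounding information leakage by statistical estimation. In *ISC*, 2014.

[6] T. T. Cai and M. G. Low. An adaptation theory for nonparametric confidence intervals. *Ann. Statist.*, 32, 2004.

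[7] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. In *FOCS*, 2016.

[8] C. Daskalakis, G. Kamath and J. Wright. Which distribution distances are sublinearly testable? In *SODA*, 2018.

[9] C. L. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. In *COLT*, 2022. arXiv:2106.13414.

[10] R. Levi, D. Ron and R. Rubinfeld. Testing properties of collections of distributions. *Theory of Computing*, 9, 2013.

[11] J. Seyfried, S. Sen and M. Tomamichel. Testing (conditional) mutual information. In *COLT*, 2025. arXiv:2506.03894.

[12] Quantum and classical independence testing in Hellinger distance and mutual information. arXiv:2612.33670, 2026.

[13] S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In *SODA*, 2014.

[14] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23, 1994.

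[15] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[16] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 54, 2008.

[17] B. Bhattacharya and G. Valiant. Testing closeness with unequal sized samples. In *NIPS*, 2015.

[18] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62, 2016.

## Appendix

### 1. Proof of Lemma 5.1

The lower bound follows from (2). For the upper bound, let $q=W_1$, and let $p^s$ be the row with distance $\Delta_s$. Put $E_s=\{y:p^s_y>2q_y\}$.

On $E_s$ we have $(p^s_y-q_y)^2/(p^s_y+q_y)\ge p^s_y/6$, so $p^s(E_s)\le6\Delta_s$.

Outside $E_s$ we have $p^s_y+q_y\le3q_y$. Using $\log u\le u-1$ and $p^s(E_s)\ge q(E_s)$,
$$\sum_{y\notin E_s}p^s_y\log\frac{p^s_y}{q_y}\le\sum_{y\notin E_s}\frac{(p^s_y-q_y)^2}{q_y}+\sum_{y\notin E_s}(p^s_y-q_y)\le3\Delta_s.$$

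Let $r$ be the normalisation of the measure
$$\tilde r=q+\sum_s\frac{p^s\mathbf 1_{E_s}}{s(s+1)},$$
whose mass is at most $1+6\Delta_1$. We use $\tilde r\ge q$ outside $E_s$, and $\tilde r\ge p^s/(s(s+1))$ on $E_s$. This gives
$$D(p^s\|r)\le3\Delta_s+12\Delta_s\log(s+1)+6\Delta_1.$$
Since $12+9/\log2<25$, the lemma follows from (1). □

### 2. Proofs of Lemma 5.2 and Theorem 5.1

**Proof of Lemma 5.2.**

*The shared counts.* Let $V=\sum_yq_y^2/(1+N_y)^2$. For $N\sim\mathrm{Poi}(\mu)$ we have $E(1+N)^{-1}\le1/\mu$ and $E(1+N)^{-2}\le2/\mu^2$. Hence
$$EV\le\sum_y\min\{q_y^2,2/M^2\}\le2\min\{1/M,d/M^2\}.$$
We claim that
$$\min\{M^{-1/2},\sqrt d/M\}\le\frac{G\eta^2}{kd}.\tag{3}$$
If $M=d/\eta$, this follows from $G\ge k\sqrt d/\eta$. If $M=G$, then either $G^{3/2}\ge kd/\eta^2$ or $G^2\ge kd^{3/2}/\eta^2$. These bound the first and second terms of the minimum, respectively, which proves (3).

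By (3) and Markov's inequality, with probability at least $0.99$ we have $\sqrt V/m\le600\sqrt{200}\,\tau/a$. Also $m\ge a\sqrt d/\eta$. For large $a$ it follows that, on this event,
$$\sqrt V/m\le u\tau,\qquad1/m\le u\sqrt\tau,\qquad\text{where }u=1/25600.\tag{4}$$

*One trial.* Write
$$g_y=p_y-q_y,\quad s_y=p_y+q_y,\quad b_y=1+N_y+N'_y,\quad S=\sum_yg_y^2/b_y.$$
Given $N$ and $N'$, the statistic $T$ has mean $S$ and variance
$$\sum_y\frac1{b_y^2}\left(\frac{s_y^2}{m^2}+\frac{2g_y^2s_y}{m}\right)\le\frac{8V+2S}{m^2}+\frac{4S\sqrt V+2S^{3/2}}{m}.$$
Here we used $s_y\le2q_y+|g_y|$, $b_y\ge1$ and $q_y/b_y\le\sqrt V$. Under (4), this variance is at most $16u(S+\tau)^2$. Chebyshev's inequality gives $|T-S|\le(S+\tau)/4$ with probability at least $0.99$. In that case the verdict is "near" if $S\le\tau/2$, and "far" if $S\ge2\tau$.

*All rows near.* If $\theta=0$ then $S=0$. Otherwise
$$E[S\mid N]\le\sum_y\frac{g_y^2}{hs_y}\le\frac\theta h=\frac{600\tau}{a}.$$
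For large $a$, we get $S\le\tau/2$ with conditional probability at least $0.99$.

Thus, given any $N$ satisfying (4), the trials are independent and each says "far" with probability at most $0.02$. Clearing a row then takes at most $1/0.96$ trials in expectation. By Markov's inequality, the trial limit is exceeded with probability at most $0.011$.

*Some row far.* Fix a listed row with $\Delta=\Delta(p,q)\ge\eta$. By Cauchy-Schwarz, $\Delta^2\le S(R_0+R_1)$, where
$$R_0=\sum_y(1+N_y)\frac{g_y^2}{s_y^2},\qquad R_1=\sum_yN'_y\frac{g_y^2}{s_y^2}.$$
Since $M,h\le d/\eta$, we have $ER_0\le d+M\Delta\le2d\Delta/\eta$ and $ER_1=h\Delta\le d\Delta/\eta$.

With probability at least $0.98$, the shared counts satisfy both (4) and $R_0\le200d\Delta/\eta$. Fix such counts. In each trial, with probability at least $0.99$ we have $R_1\le100d\Delta/\eta$, and then $S\ge\Delta\eta/(300d)\ge2\tau$. So each trial on this row says "near" with probability at most $0.02$. By the gambler's ruin formula, the row is ever cleared with probability at most $0.02/0.98$.

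*The run limit.* Since $h\le m$, the shared counts and $100k$ trials use at most $M+600km\le(1+600a)G$ runs in expectation. The run limit is therefore exceeded with probability at most $0.01$. In both cases the errors sum to less than $0.1$. □

**Proof of Theorem 5.1.** For $j=0,\dots,\lfloor\log_2K\rfloor$, draw a list of $k_j=\lceil5K/2^j\rceil\le6K/2^j$ rows, independently and uniformly. Apply Lemma 5.2 to this list with
$$q=W_1,\qquad\theta=4c,\qquad\eta_j=\frac{\varepsilon}{18(j+1)}.$$
The assumption on $c$ ensures that $\theta\le\eta_j/a$. Reduce the error at scale $j$ to $2^{-j}/20$ by a majority of $O(j+1)$ repetitions on the same list. Accept if every scale accepts.

If $C(W)\le c$, then every row is within $4c$ of $W_1$ by Lemma 5.1. The total error is at most $\sum_j2^{-j}/20\le0.1$.

If $C(W)\ge\varepsilon$, then Lemma 5.1 gives an $s$ with $\Delta_s\ge\varepsilon/(25\log(s+1))$. For $j=\lfloor\log_2s\rfloor$, at least $2^j$ rows are at distance at least $\eta_j$ from $W_1$. The list at that scale misses them all with probability at most $e^{-5}$. The error is thus at most $e^{-5}+1/20<0.1$.

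Each monomial in $G$ has degree between $1/2$ and $1$ in $k$, and at most $2$ in $1/\eta$. The total number of runs is therefore
$$O\left(\sum_{j\ge0}(j+1)^32^{-j/2}\right)\left(Z_K(\varepsilon)+\frac{Kdc}{\varepsilon^2}\right),$$
and the series converges. □

### 3. Proof of Lemma 5.3

Write $m=\lfloor n/(3K)\rfloor$, $C=C(W)$ and $q^*=Q^*W$. As in [2], we keep the output distribution away from zero. Put
$$r_y=\left(1-\frac1{2m}\right)q^*_y+\frac1{2md},\qquad\ell_x(y)=\log\frac{W_x(y)}{r_y}.$$
Then $\ell_x\le B:=\log(2md)$, and $B>1$. The mean of $\ell_x$ under $W_x$ is $D_x=D(W_x\|r)\le C+1/m$. Let $\hat D_x$ be its mean under $\hat W_x$.

Set $\psi(z)=e^{-z}-1+z$. Since $Ee^{-\ell_x}\le1$, we have $E\psi(\ell_x)\le D_x$. For $z\le B$ and $|\lambda|\le1/B$,
$$e^{\lambda z}-1-\lambda z\le\lambda^2(B+2)\psi(z).$$
For $z<0$, this follows by comparing power series. For $0\le z\le B$, the left side is at most $\lambda^2z^2$, and $\psi(z)\ge z^2/(2+z)$.

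Hence $\log Ee^{\lambda(\ell_x-D_x)}\le\lambda^2(B+2)D_x$ for $|\lambda|\le 1/B$. By Chernoff's bound, with probability at least $1-2e^{-t}$,
$$|\hat D_x-D_x|\le\xi:=2\sqrt{\frac{(B+2)(C+1/m)t}{m}}+\frac{2Bt}{m}.$$
The method of types [3] gives $D(\hat W_x\|W_x)\le(d\log(m+1)+t)/m$ with probability at least $1-e^{-t}$. With $t=\log(9K/\delta)$, both bounds hold for all $x$ with probability at least $1-\delta/3$.

On this event, (1) gives
$$C(\hat W)\le\max_x\left(D(\hat W_x\|W_x)+\hat D_x\right)\le C+\xi+\frac{1+d\log(m+1)+t}{m}.$$

In the other direction,
$$I(Q^*,\hat W)=\sum_{x,y}Q^*_x\hat W_x(y)\log\frac{W_x(y)}{q^*_y}+\left[\sum_xQ^*_xD(\hat W_x\|W_x)-D(Q^*\hat W\|q^*)\right].$$
The bracket is non-negative by joint convexity of $D$. Also $\log(W_x/q^*)\ge\ell_x-1/m$, and $\sum_xQ^*_xD_x=C+D(q^*\|r)\ge C$. Therefore $C(\hat W)\ge C-\xi-1/m$.

The lemma follows because $B,t=O(\Lambda)$ and $m\ge n/(6K)$. □

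### 4. Proofs of Lemma 6.1 and Theorem 6.1

**Proof of Lemma 6.1.** Under $H_0$ the whole execution is independent of $x^*$. Row $x^*$ is therefore run at most $n/(K-1)$ times in expectation, and more than $m$ times with probability at most $0.05$.

The event that the procedure accepts after at most $m$ runs of $x^*$ is determined by $x^*$, $\mathcal B$, $\mathcal O$ and independent random choices. Its probabilities under the two hypotheses differ by at most $1/2$. □

**Proof of Theorem 6.1.** Suppose a $(c,\varepsilon)$-test has budget $n$; necessarily $n\ge1$. In each construction below, $H_0$ always produces a channel that must be accepted, while $H_1$ produces one that must be rejected with probability at least $0.9$. The acceptance probabilities are then at least $0.9$ and at most $0.2$. By Lemma 6.1, a total variation distance of at most $1/2$ is a contradiction. It suffices to prove each term of the bound separately.

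**Step 1: the term $K(c+\varepsilon)/\varepsilon^2$.** Let $f(\gamma)$ be the capacity of the channel with rows $(1,0)$ and $(1-\gamma,\gamma)$. This function is continuous and convex, with $f(0)=0$. By (2) and convexity, $\gamma/4\le f(\gamma)\le\gamma$.

Choose $\gamma\in[c,4c]$ with $f(\gamma)=c$. Then $f(\gamma+4\varepsilon)\ge c+\varepsilon$, by convexity if $\gamma>0$ and directly if $\gamma=0$.

Under $H_0$, row 1 is $(1,0)$ and all other rows are $(1-\gamma,\gamma)$. Under $H_1$, replace $\gamma$ by $\gamma+4\varepsilon$ in row $x^*$. No data $\mathcal B$ are needed.

The two versions $p,p'$ of that row satisfy
$$\sum_y\left(\sqrt{p_y}-\sqrt{p'_y}\right)^2\le\Delta(p,p')=O\left(\frac{\varepsilon^2}{c+\varepsilon}\right).$$
By subadditivity of squared Hellinger distance, the laws of $\mathcal O$ are within total variation $\sqrt{m\Delta(p,p')}$. Hence $n=\Omega(K(c+\varepsilon)/\varepsilon^2)$.

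This proves the whole theorem when $d$ is bounded by an absolute constant. From now on we assume that $d$ is large.

**Step 2: removing background leakage.** Put $c'=\min\{c,\varepsilon\}$. Choose $\gamma\in[0,1/2]$ with $\gamma\log2+(1-\gamma)c'=c$.

Given $W$ with $d-2$ outputs, define $W'$ as follows. With probability $1-\gamma$ it runs $W$. Otherwise it uses two new outputs to report whether the input is 1. A run of $W'$ needs at most one run of $W$, and
$$I(Q,W')=\gamma H(Q_1,1-Q_1)+(1-\gamma)I(Q,W),$$
where $H$ is entropy.

If $C(W)\le c'$, then $C(W')\le c$. If some $\Delta(W_x,W_1)\ge12\varepsilon$, then the uniform input on $\{1,x\}$ and (2) give
$$C(W')\ge\gamma\log2+3(1-\gamma)\varepsilon\ge c+\varepsilon.$$
Our test therefore solves the following problem on $d-2$ outputs with budget $n$:
$$\text{accept if }C(W)\le c';\qquad\text{reject if some }\Delta(W_x,W_1)\ge12\varepsilon.\tag{5}$$

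**Step 3: passing to Poisson counts.** Put $d'=d-3$, $\lambda=300\varepsilon/d'$ and $M=2000n$. Note that $\lambda d'\le1$. We specify a row by weights $(w_0,w_1,\dots,w_{d'})$ with $w_0=1$, which are then normalised.

Replace $\mathcal O$ by independent counts $\mathrm{Poi}(Mw_y/K)$. Given the weights and the total count, a random ordering of these outputs is an independent sample from the row. The total is Poisson with mean at least $M/K\ge50m$. By Chebyshev's inequality it is less than $\lfloor m\rfloor$ with probability at most $0.021$; if $m<1$, this cannot happen.

When $\mathcal B$ consists of $n$ outputs of a row, replace it in the same way by counts $\mathrm{Poi}(Mw_y)$. Over the two lists and two hypotheses, these replacements cost at most $0.1$ in total variation. It is thus enough to show that the laws of the counts are within $0.4$. The counts of output 0 are independent of the rest and have the same law under both hypotheses, so we ignore them.

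**Step 4: the term $Z_K(\varepsilon)$.** We need one inequality. For $0<\nu\le\mu\le1$, let $\sigma_\nu=\frac12\mathrm{Poi}(0)+\frac12\mathrm{Poi}(2\nu)-\mathrm{Poi}(\nu)$. Then
$$\sum_k\frac{\sigma_\nu(k)^2}{\mathrm{Poi}(\mu)(k)}\le\frac{5\nu^4}{\mu^2}.\tag{6}$$
To see this, use $\sum_k\mathrm{Poi}(s)(k)\mathrm{Poi}(t)(k)/\mathrm{Poi}(\mu)(k)=e^{(s-\mu)(t-\mu)/\mu}$. The left side of (6) becomes
$$\sum_{j\ge2}\frac{\left[\frac12(-\mu)^j+\frac12(2\nu-\mu)^j-(\nu-\mu)^j\right]^2}{\mu^jj!}.$$
By Taylor's theorem, the bracket is at most $\frac12\nu^2j(j-1)\mu^{j-2}$ in absolute value. Since $\sum_{j\ge2}j(j-1)/(j-2)!=7e<20$, inequality (6) follows.

Now fix $\pi$ with $0\le\pi\le\min\{1/2,M/(20d')\}$, and define a random row $q$. Independently, each $y\ge1$ is *heavy*, with weight $1/M$, with probability $\pi$. Otherwise it is *light*, with weight $\lambda$.

Under $H_0$ all rows equal $q$, so the capacity is zero. Under $H_1$, each light weight in row $x^*$ is independently replaced by $0$ or $2\lambda$, with equal probabilities. The data $\mathcal B$ are $n$ outputs of $q$.

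With probability at least $0.95$ the heavy weights sum to at most 1, so that $q$ has total weight at most 3. Under $H_1$, each output is light and set to zero with probability at least $1/4$. As $d$ is large, at least $d'/8$ outputs are set to zero with probability at least $0.95$. When both events occur, (2) gives
$$\Delta(W_{x^*},W_1)\ge\lambda d'/24\ge12\varepsilon.$$
The two hypotheses are therefore suitable for (5).

Let $\nu=M\lambda/K$. The counts are independent across outputs. If their $\chi^2$ divergence for one output is $\chi$, the overall divergence is at most $e^{d'\chi}-1$. So $d'\chi\le0.1$ implies total variation below $0.4$, a contradiction.

*First take $\pi=0$*, and suppose $n\le K\sqrt d/(A\varepsilon)$. Then $\nu\le1$, and (6) with $\mu=\nu$ gives
$$d'\chi\le5d'\nu^2=O\left(\frac{n^2\varepsilon^2}{K^2d}\right).$$
This is at most $0.1$ for large $A$, which proves the first term of $Z_K(\varepsilon)$. That term dominates the second if $K\ge\sqrt d$.

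*Next let $K<\sqrt d$ and $\pi=\min\{1/2,M/(20d')\}$.* Suppose $n$ is at most $1/A$ times the second term of $Z_K(\varepsilon)$. Then $n\le d/(A\varepsilon)$, so $M\lambda\le1$ and $\nu\le1/K$.

For one output, consider the pair of counts from row $x^*$ and from $q$. Its law under $H_0$ is pointwise at least $\pi\,\mathrm{Poi}(1/K)\otimes\mathrm{Poi}(1)$. The two laws differ by $(1-\pi)\,\sigma_\nu\otimes\mathrm{Poi}(M\lambda)$. By (6) with $\mu=1/K$,
$$d'\chi\le\frac{d'}{\pi}\,5\nu^4K^2e^{(M\lambda-1)^2}=O\left(\frac{n^4\varepsilon^4}{K^2d^3}+\frac{n^3\varepsilon^4}{K^2d^2}\right).$$
Our assumption on $n$ makes this at most $0.1$ for large $A$. This proves the second term.

**Step 5: the term $Kdc'/(\varepsilon^2\log^2d)$.** If $c'\le\varepsilon/\sqrt d$, this term is covered by Step 4. Otherwise put
$$L=\lceil\log_2(10d)\rceil,\qquad R=A_1(\varepsilon/c')\log d\ge8,\qquad t_i=i^2R\quad(1\le i\le L).$$

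On the nodes $0,1,2,t_1,\dots,t_L$, let $\omega(z)$ be proportional to $1/\prod_{z'\ne z}(z-z')$, scaled so that $\omega(0)=1$. These are divided-difference weights, so $\sum_z\omega(z)z^j=0$ for $0\le j\le L$. Direct calculation gives
$$\omega(1)=-2\prod_i\frac{t_i}{t_i-1},\qquad\omega(2)=\prod_i\frac{t_i}{t_i-2}>0,$$
$$|\omega(t_i)|=\frac{2}{(t_i-1)(t_i-2)}\cdot\frac{2(L!)^2}{(L-i)!(L+i)!}\le\frac7{t_i^2}.$$

The positive and negative parts of $\omega$ have equal mass. This mass is at least 1, and at most
$$2\exp\left(\sum_i\frac1{7i^2}\right)+\sum_i\frac7{64i^4}<3.$$
Normalise the negative and positive parts, and let $U_0$ and $U_1$ have these laws, respectively. Their first $L$ moments agree, and $P(U_1=0)\ge1/3$. The variable $U_0$ takes values in $\{1,t_1,\dots,t_L\}$, with $P(U_0=t_i)\le7/t_i^2$. For $\varphi(u)=u\log u-u+1$, it follows that
$$E\varphi(U_0)\le\sum_i\frac{7\log t_i}{t_i}=O\left(\frac{\log R}{R}\right).$$

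Let $q$ have weights $(1,\lambda,\dots,\lambda)$. For $i=0,1$, let $\mu_i$ be the law of a row $p$ with weights $(1,\lambda u_1,\dots,\lambda u_{d'})$, where the $u_y$ are independent copies of $U_i$. If $s_p,s_q\ge1$ are the total weights, then
$$s_pD(p\|q)=\lambda\sum_y\varphi(u_y)-s_q\varphi(s_p/s_q)\le\lambda\sum_y\varphi(u_y).$$
Under $\mu_0$ we thus have $ED(p\|q)=O(\varepsilon\log R/R)$. Since $R\le A_1\sqrt d\log d$, this is at most $c'/20$ for large $A_1$. Let $\mu_0'$ be $\mu_0$ conditioned on $D(p\|q)\le c'$. By Markov's inequality, it is within total variation $0.05$ of $\mu_0$.

Under $H_0$, row 1 is $q$ and the other rows are independent with law $\mu_0'$. By (1), the capacity is at most $c'$. Under $H_1$, row $x^*$ instead has law $\mu_1$. With probability at least $0.95$ it vanishes on at least $d'/8$ outputs, and then $\Delta(W_{x^*},W_1)\ge12\varepsilon$ as in Step 4. Let $\mathcal B$ be the other rows themselves. They are independent of row $x^*$ and have the same law under both hypotheses.

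Suppose $n\le Kdc'/(A\varepsilon^2\log^2d)$ with $A$ large. The Poisson means $V_i=M\lambda U_i/K$ are then at most $M\lambda RL^2/K\le L/20$. Under $\mu_i$, a count takes the value $k$ with probability
$$\sum_{j\ge0}\frac{(-1)^j\,EV_i^{k+j}}{k!\,j!}.$$
The terms with $k+j\le L$ agree for $i=0$ and $i=1$. The two laws of one count are therefore within
$$\sum_{l>L}\frac{(L/10)^l}{l!}\le\sum_{l>L}(e/10)^l\le2^{-L}\le\frac1{10d}.$$
Summing over outputs and allowing for the conditioning gives total variation at most $0.15$. This is a contradiction, which proves the remaining term. □

### 5. Proof of Theorem 4.1

Let $F_1(\varepsilon)$ and $F_2(\varepsilon)$ be the two terms of $Z_K(\varepsilon)$, and put
$$F_3(\varepsilon)=\frac{Kd\min\{c,\varepsilon\}}{\varepsilon^2},\qquad F_4(\varepsilon)=\frac{Kc}{\varepsilon^2}.$$
The $i$-th term of $\rho_n(c)$, when it is non-zero, is the solution of $F_i(\varepsilon)=n$. Moreover,
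$$F_i(\kappa\varepsilon)\le F_i(\varepsilon)/\kappa\qquad\text{for }\kappa\ge1.\tag{7}$$

**Part (a).** We use the procedure of Section 5.3, and write $C=C(W)$. If $n<3K$, the returned length is $\log d\le\sqrt d\le3\rho_n(0)$, as required. Assume now that $n\ge3K$.

*Budget.* Step 1 uses at most $n/3$ runs. Step 2 has $O(\Lambda)$ values of $\varepsilon$, each with $O(\Lambda)$ repetitions of cost at most $2A_0n'$. By (7), Step 3 has $O(\log(1/\delta))$ repetitions of cost at most $2A_0n/(A_1\log(1/\delta))$. For large $A_1$, each step fits within $n/3$ runs.

*Coverage.* With probability at least $1-\delta$, the bound of Lemma 5.3 holds and no test errs. We work on this event. Then $C\in\mathcal J$, and every accepted $\varepsilon$ exceeds $C$. The interval therefore contains $C$.

*Length when $C=0$.* Step 3 accepts, so the length is at most $A_1\log(1/\delta)\rho_n(0)$.

*Length when $C\le Kd/n$.* Here $\rho_n(C)\ge\sqrt{CKd/n}\ge C$. Put $\varepsilon^*=A_2\Lambda^2\rho_n(C)\ge1/n$. For large $A_2$, these inequalities and (7) show that every $\varepsilon\ge\varepsilon^*$ satisfies $Z_K(\varepsilon)\le n'$ and $C\le c(\varepsilon)$. If $\varepsilon^*\le\log d$, Step 2 therefore accepts a power of two in $[\varepsilon^*,2\varepsilon^*]$. Otherwise $U\le\log d<\varepsilon^*$. In both cases the length is at most $2\varepsilon^*$.

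*Length when $C>Kd/n$.* For $z\in\mathcal J$,
$$|z-C|\le2\alpha+\sqrt{\beta C}+\sqrt{\beta z}\le2\alpha+2\sqrt{\beta C}+\tfrac12\beta+\tfrac12|z-C|.$$
Hence $\mathcal J$ has diameter $O(\alpha+\sqrt{\beta C})=O(\Lambda^2\rho_n(C))$.

**Part (b).** Accept when the upper end of the interval is less than $c+\varepsilon$. If $C(W)\le c$, then with probability at least $0.9$ the interval both contains $C(W)$ and is shorter than $\varepsilon$, so we accept. If $C(W)\ge c+\varepsilon$, we reject whenever the interval contains $C(W)$. This is a $(c,\varepsilon)$-test with budget $n$.

Theorem 6.1 gives $F_i(\varepsilon)\le An$ for $i=1,2,4$, and $F_3(\varepsilon)\le An\log^2d$. By (7), the first, second and fourth terms of $\rho_n(c)$ are $O(\varepsilon)$, and the third is $O(\varepsilon\log^2d)$. Since $\rho_n(0)$ is the sum of the first two terms, both inequalities follow. □
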